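# A Short Proof of Minimum Non-anticipativity Constraint Sets for Cartesian-Product Scenarios under Endogenous and Exogenous Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we give a short proof of the reduction theorem of Apap and Grossmann (2017) for multistage stochastic programs with endogenous and exogenous uncertain parameters. The theorem states that their reduced set of scenario pairs enforces all non-anticipativity constraints (NACs), and that no smaller set does so without help from instance-specific constraints. We keep their setting: the scenarios form a full Cartesian product, resolved uncertainty stays resolved, and after an optional lead time the decisions on a source may either resolve it or leave it unresolved. Each source may carry several parameters. The proof rests on one observation: within each of a few "layers," the reduced set gives every scenario in an explicit list exactly one lower-indexed partner. Following these partners proves sufficiency, and the lengths of the lists match an elementary lower bound. We also obtain the minimum number of pairs in closed form.

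**Keywords:** Multistage stochastic programming; endogenous uncertainty; exogenous uncertainty; non-anticipativity constraints; scenario pairs.

## 1 Introduction

In planning under uncertainty, a decision may depend only on what has been observed when it is taken. Scenario-based stochastic programs impose this through non-anticipativity constraints, which equate the decisions of two scenarios until they can be told apart (Rockafellar and Wets, 1991). The number of scenario pairs is quadratic in the number of scenarios, so it matters which pairs can be left out. The question is harder when some parameters are *endogenous*, that is, observed at times that the decisions themselves determine.

Goel and Grossmann (2006) showed that, for a Cartesian-product scenario set, endogenous NACs are needed only between scenarios that differ in a single parameter. Gupta and Grossmann (2011) restricted these pairs to consecutive realizations of that parameter. Apap and Grossmann (2017) then treated the general case, with exogenous parameters, lead times, and several parameters per source of uncertainty. They constructed sets of first-period, exogenous, and endogenous scenario pairs, and showed that these sets are sufficient (their Properties 1–6) and of minimum size (their Propositions 1–5). We refer to this result as the *reduction theorem*. Its proof removes one kind of redundancy at a time over twelve appendix sections, and it imports the result of Goel and Grossmann (2006).

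Other authors have studied more general scenario sets. Boland et al. (2016) characterized the minimal sufficient sets of NACs and showed that they have a matroid structure. Hooshmand and MirHassani (2016, 2018) developed algorithms that remove redundant NACs, and Apap and Grossmann (2015) announced a graph-theoretic approach.[1] Christian et al. (2019) expressed sufficiency as connectivity within every class of indistinguishable scenarios, and built a minimum set greedily from spanning trees over all information states. To derive the reduction theorem along these lines, one must justify the characterization, prove that the general construction is optimal, and then verify that the sets of Apap and Grossmann (2017) are among its possible outputs.

The goals of this work are to: (1) describe the three sets of pairs by a single rule; (2) prove sufficiency and minimality directly from that rule; and (3) count the pairs. The proof consists of one induction and one counting argument. It needs no matroid, greedy construction, or check for cycles, and it relies on no earlier result. Two of its ideas are borrowed. Passing equalities along a chain of scenarios goes back to Goel and Grossmann (2006), and counting the links needed to connect classes of scenarios is common to the minimality arguments above. What we add is the layer description, which lets each idea be used just once. Unlike the general methods, it requires a product scenario set.

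Section 2 recalls the decision process, and sections 3 and 4 give the notation and the model. Section 5 states the results, and section 6 compares our count with published model sizes. All proofs are in the Appendix.

[1] Our account of these four works is based on abstracts and on later summaries, chiefly that of Christian et al. (2019).

## 2 Background

The horizon consists of periods $t=1,\dots,T$. In scenario $s$, period $t$ begins with binary decisions $b_{i,t}^s$ for each source $i\in\mathcal I$ of endogenous uncertainty, and with a vector $y_t^s$ of other here-and-now decisions. Some parameters are then observed, and the period ends with a vector $x_t^s$ of recourse decisions. We collect the decisions that share the same information into *stages* $t=0,\dots,T$:

$$u_0^s:=(b_1^s,y_1^s),\qquad u_t^s:=(x_t^s,b_{t+1}^s,y_{t+1}^s)\quad(0<t<T),\qquad u_T^s:=x_T^s .$$

The exogenous parameters $\xi_{j,t}$ are always observed in period $t$. The endogenous parameters $\theta_{i,h}$ of source $i$ are observed together, and never during the first $T_E^i$ periods, where $0\le T_E^i<T$. For $t>T_E^i$, the source is still unresolved at the end of period $t$ exactly when a given Boolean rule $F_{i,t}(b_{i,1}^s,\dots,b_{i,t}^s)$ is *True*.

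## 3 Definitions and Notation

### 3.1 Scenarios and Scenario Groups

Let $\mathcal K$ be the set of all uncertain parameters, and $\mathcal K_i$ the set of those belonging to source $i$. We order $\mathcal K$ by listing the endogenous parameters source by source, followed by the exogenous parameters period by period. Parameter $k$ has realizations numbered $1,\dots,m_k$. The scenario set is

$$\mathcal S:=\prod_{k\in\mathcal K}\{1,\dots,m_k\},\qquad S:=|\mathcal S|,$$

ordered lexicographically. We write $\mathcal D^{s,s'}:=\{k\in\mathcal K: s_k\ne s'_k\}$, and we let $N_i:=\prod_{k\in\mathcal K_i}m_k$.

For $W\subseteq\mathcal K$, a *$W$-group* is a class of the equivalence relation $\mathcal D^{s,s'}\subseteq W$. We call the lowest scenario of a group its *leader*. The set of leaders and the number of $W$-groups are

$$\mathcal U(W):=\{s: s_k=1\ \ \forall\,k\in W\},\qquad n(W):=|\mathcal U(W)|=\prod_{k\notin W}m_k. \tag{1}$$

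Note that $\mathcal U(V)\cap\mathcal U(W)=\mathcal U(V\cup W)$.

### 3.2 Unobserved Parameters

For $t\ge1$, let $\mathcal I_E^t:=\{i:t\le T_E^i\}$ and $\mathcal I_C^t:=\mathcal I\setminus\mathcal I_E^t$. Define

$$X_t:=\{\xi_{j,\tau}:\tau>t\},\qquad E_t:=X_t\cup\bigcup_{i\in\mathcal I_E^t}\mathcal K_i .$$

Thus $E_t$ contains the parameters that cannot yet have been observed in stage $t$. For stage 0, we set $X_0:=E_0:=\mathcal K$ and $\mathcal I_C^0:=\emptyset$. The parameters that are actually unobserved in stage $t$ of scenario $s$ form the set

$$W_t^s:=E_t\cup\bigcup\left\{\mathcal K_i:\ i\in\mathcal I_C^t,\ F_{i,t}(b_{i,1}^s,\dots,b_{i,t}^s)=True\right\}. \tag{2}$$

This set is determined by $u_0^s,\dots,u_{t-1}^s$.

## 4 Models

A *stage-$t$ pair* is a triple $(t,s,s')$ with $s\neq s'$. Its NAC is

$$\mathcal D^{s,s'}\subseteq W_t^s\quad\Longrightarrow\quad u_t^s=u_t^{s'}. \tag{3}$$

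The pair is *first-period* if $t=0$. For $t\ge1$, it is *exogenous* if $\mathcal D^{s,s'}\subseteq X_t$, and *endogenous* if $\mathcal D^{s,s'}$ contains an endogenous parameter.

The fullspace model minimizes expected cost subject to constraints within each scenario and to (3) for all pairs. The reduced model, (MSSP) in Apap and Grossmann (2017), imposes (3) only for the pairs defined in sections 5.1 and 5.2 below. When $\mathcal D^{s,s'}\subseteq E_t$, constraint (3) is one of their equality NACs. When $\mathcal D^{s,s'}$ is a single parameter of a source in $\mathcal I_C^t$, it is their conditional NAC.

A *policy* is any assignment of values to the variables $b$, $y$, and $x$ in all scenarios, with $b$ binary. A set $\mathcal Q$ of pairs is *sufficient* if every policy that satisfies (3) on $\mathcal Q$ satisfies (3) for all pairs. Imposing a sufficient set therefore preserves the feasible region of every instance. As in the original theorem (see footnote 14 there), minimality concerns the general formulation. The constraints of a particular instance may make further pairs redundant.

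We use two assumptions on the rules $F_{i,t}$, for $t>T_E^i$.

- **(A1)** A resolved source stays resolved: if $F_{i,t}$ is *False* for some decisions, then all later rules for source $i$ are *False* for every continuation of those decisions. Hence $W_t^s\subseteq W_\tau^s$ whenever $\tau<t$.
- **(A2)** Each rule $F_{i,t}$ takes both truth values.

Apap and Grossmann (2017) make both assumptions in words, the first in their section 2.1 and the second in their sections 5.3 and A.7. Both hold for the usual rule under which the first investment in a source resolves it.

## 5 Scenario Pairs and Reduction Properties

The *layers* of stage $t$ are the following pairs of nested parameter sets:

$$(\emptyset,\,X_t),\qquad (X_t,\,E_t),\qquad (E_t,\,E_t\cup\mathcal K_i)\quad\forall\, i\in\mathcal I_C^t. \tag{4}$$

A *descending pairing* of a layer $(V,W)$ consists of exactly one pair $(t,s,s')$ for each $s'\in\mathcal U(V)\setminus\mathcal U(W)$, where the *partner* $s$ satisfies $s<s'$ and $\mathcal D^{s,s'}\subseteq W$. In words, each scenario that leads its $V$-group but not its $W$-group is tied to one lower scenario of that $W$-group. By (1), a descending pairing has exactly $n(V)-n(W)$ pairs. It is empty if $V=W$.

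**Property 1.** Under (A1), any set that contains a descending pairing of every layer of every stage is sufficient.

**Proof.** See Appendix section A.1.

For the lower bound, we say that a pair *crosses* $(V,W)$ if $\mathcal D^{s,s'}\subseteq W$ and $\mathcal D^{s,s'}\not\subseteq V$.

**Property 2.** Fix a stage $t$, and suppose that one of the following holds:

1. (A2) holds, $\mathcal Q$ is sufficient, and $W$ is either $E_t$ or $E_t\cup\mathcal K_i$ with $i\in\mathcal I_C^t$.
2. $\mathcal Q$ is a set of exogenous pairs whose NACs imply all exogenous NACs, $t\ge1$, and $W=X_t$.

Then, for every $V\subseteq W$, at least $n(V)-n(W)$ stage-$t$ pairs of $\mathcal Q$ cross $(V,W)$.

**Proof.** See Appendix section A.2.

It remains to recognize the sets of Apap and Grossmann (2017) as descending pairings. We restate their definitions in our notation.

### 5.1 First-period and Exogenous Scenario Pairs

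Set $\mathcal{SP}_F$ consists of the pairs $(0,s,s')$ in which $s'$ immediately follows $s$. Set $\mathcal{SP}_X$ consists of the pairs $(t,s,s')$, $1\le t<T$, in which $s'$ immediately follows $s$ and $\mathcal D^{s,s'}\subseteq X_t$. These are their Equations (21) and (22).

**Property 3a.** For each stage $t$, the stage-$t$ pairs of $\mathcal{SP}_F\cup\mathcal{SP}_X$ form a descending pairing of $(\emptyset,X_t)$.

**Proof.** See Appendix section A.3.

### 5.2 Endogenous Scenario Pairs

Set $\mathcal{SP}_N$ is defined by their Equations (33) and (34) and their unique scenarios algorithm, Equations (82)–(88). For each $t\ge1$, the construction makes several *passes*. A pass maintains a current set of scenarios and visits a list of parameters in order. At parameter $k$, it does the following:

- **Step 1:** In each $\{k\}$-group, pair the consecutive members of the current set.
- **Step 2:** Intersect the current set with $\mathcal U(\{k\})$, the set of leaders of these groups.

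The first pass starts from $\mathcal U(X_t)$ and visits the parameters of the sources in $\mathcal I_E^t$, if any. Then, for each $i\in\mathcal I_C^t$, a separate pass starts from the set left by the first pass and visits $\mathcal K_i$.

**Property 3b.** For each $t\ge1$, the first pass produces a descending pairing of $(X_t,E_t)$, and the pass for source $i$ produces one of $(E_t,E_t\cup\mathcal K_i)$. In each of these layers $(V,W)$, the partner of $s'$ is obtained by subtracting 1 from the first coordinate in $W\setminus V$ that exceeds 1.

**Proof.** See Appendix section A.4.

### 5.3 Summary of Scenario Pairs and Reduction Properties

Let $\mathcal{SP}:=\mathcal{SP}_F\cup\mathcal{SP}_X\cup\mathcal{SP}_N$. The properties above give the reduction theorem, together with an explicit count.

**Proposition 1.** Let $\mathcal S$ be the full Cartesian product, and assume (A1) and (A2).

**(a)** Set $\mathcal{SP}$ is sufficient.

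**(b)** For each stage $t$, the number of stage-$t$ pairs in $\mathcal{SP}$ is

$$S-n(E_t)+n(E_t)\sum_{i\in\mathcal I_C^t}\left(1-\frac1{N_i}\right), \tag{5}$$

and no sufficient set has fewer.

**(c)** Every sufficient set has at least $|\mathcal{SP}_F|$ first-period pairs and at least $|\mathcal{SP}_N|$ endogenous pairs.

**(d)** Set $\mathcal{SP}_X$ is a smallest set of exogenous pairs whose NACs imply all exogenous NACs.

**Proof.** See Appendix section A.5.

Part (a) is the combined conclusion of Properties 1–6 of Apap and Grossmann (2017). Part (c) gives their Propositions 1 and 5, and with the latter its special cases, Propositions 3 and 4. Part (d) is their Proposition 2, in which the exogenous pairs are chosen before any endogenous pair is available. Part (b) shows that choosing the three types jointly cannot lower the total.

## 6 Numerical Results

As a check on our restatement of the definitions, we evaluate the layer counts for the two process networks of Apap and Grossmann (2017). Each has two sources with one parameter of $M$ realizations, a demand with two realizations per period, and no lead times. Thus $n(E_t)=n(X_t)=2^tM^2$ for $t\ge1$, and stage $t$ has $S-2^tM^2$ exogenous pairs and $2^{t+1}M(M-1)$ endogenous pairs.

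**Table 1.** Numbers of scenario pairs for the two process networks.

| Instance | $M$ | $T$ | Scenarios | First-period | Exogenous | Endogenous |
|---|---|---|---|---|---|---|
| Motivating example | 2 | 2 | 16 | 15 | 8 | 24 |
| Example 1 | 3 | 8 | 2,304 | 2,303 | 13,842 | 6,120 |

Their formulation has one binary indicator for each conditional pair. Their Tables 1 and 3 report 24 and 6,120 binary variables once the binary decisions have been fixed, in agreement with the last column.

## 7 Conclusions

In this paper, we have reproved the reduction theorem of Apap and Grossmann (2017) in its original setting of a product scenario set under (A1) and (A2). Exogenous parameters, lead times, and multi-parameter sources need no separate reductions, because they only determine the layers in (4). The proof also shows that the choice of partners is free: any descending pairings of these layers give a sufficient set of the same minimum size. For example, each scenario to be paired in a layer $(V,W)$ may be tied directly to the leader of its $W$-group.

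## A Appendix

### A.1 Proof of Property 1

Take a policy that satisfies (3) on the given set. We prove (3) for all stage-$t$ pairs by strong induction on $t$. Fix a scenario $\hat s$, let $W:=W_t^{\hat s}$, and let $\mathcal G$ be the $W$-group of $\hat s$. We must show that $u_t$ is constant on $\mathcal G$.

For $\tau<t$, (A1) gives $W\subseteq W_\tau^{\hat s}$, so $u_\tau$ is constant on $\mathcal G$ by the induction hypothesis. By (2), it follows that $W_t^s=W$ for every $s\in\mathcal G$. (For $t=0$, this holds by definition.)

Let $s'\in\mathcal G$ be other than the leader, so that $s'_k>1$ for some $k\in W$. Select a layer as follows:

- If $s'\notin\mathcal U(X_t)$, take $(\emptyset,X_t)$.
- If $s'\in\mathcal U(X_t)\setminus\mathcal U(E_t)$, take $(X_t,E_t)$.
- If $s'\in\mathcal U(E_t)$, then $k\notin E_t$, so $k\in\mathcal K_i\subseteq W$ for some $i\in\mathcal I_C^t$. Take $(E_t,E_t\cup\mathcal K_i)$.

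In each case, the layer gives $s'$ a partner $s<s'$ with $\mathcal D^{s,s'}\subseteq W$. Then $s\in\mathcal G$ and $W_t^s=W$, so (3) yields $u_t^{s'}=u_t^s$. Repeating this step leads from any scenario of $\mathcal G$ to its leader without changing $u_t$. ■

### A.2 Proof of Property 2

Start from the partition of $\mathcal S$ into its $n(V)$ $V$-groups. For each stage-$t$ pair of $\mathcal Q$ that crosses $(V,W)$, merge the classes of its two scenarios. Each such pair lowers the number of classes by at most one, so it suffices to show that at most $n(W)$ classes remain. Notice that every stage-$t$ pair of $\mathcal Q$ with $\mathcal D^{s,s'}\subseteq W$ now lies within one class.

Let $\mathcal C$ be a class. Define a policy in which $b$ is the same in all scenarios. In case 1, choose $b$ so that $W_t^s=W$; this is possible by (A2), since each rule involves only the decisions on its own source. In case 2, take $b=0$. Set one fixed component of $x_t^s$ (of $y_1^s$, if $t=0$) to 1 for $s\in\mathcal C$, and set all other entries of $x$ and $y$ to 0.

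This policy satisfies (3) on $\mathcal Q$. Indeed, the decisions of the other stages do not depend on the scenario, and any stage-$t$ pair of $\mathcal Q$ for which the premise of (3) holds has $\mathcal D^{s,s'}\subseteq W$, so it lies within one class. By the hypothesis on $\mathcal Q$, $u_t$ is then constant on every $W$-group. Hence each class $\mathcal C$ is a union of $W$-groups, and there are at most $n(W)$ classes. ■

### A.3 Proof of Property 3a

The parameters of $X_t$ come last in the order on $\mathcal K$, so each $X_t$-group is an interval of consecutive scenarios. The stated pairs therefore join each non-leader of an $X_t$-group to its immediate predecessor, and there are no others. For $t=T$, we have $X_T=\emptyset$ and no pairs. ■

### A.4 Proof of Property 3b

By Step 2, the first pass ends with the set $\mathcal U(E_t)$. Thus the pass for each layer $(V,W)$ starts from $\mathcal U(V)$ and visits $W\setminus V$. On reaching $k$, its current set is

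$$\mathcal U\big(V\cup\{k'\in W\setminus V:\ k'<k\}\big).$$

This set places no condition on coordinate $k$. Step 1 therefore pairs each member $s'$ having $s'_k>1$ with the scenario obtained by subtracting 1 from $s'_k$. In other words, $s'$ receives a partner at $k$ exactly when $s'\in\mathcal U(V)$ and $k$ is the first parameter of $W\setminus V$ with $s'_k>1$. This happens once if $s'\in\mathcal U(V)\setminus\mathcal U(W)$, and never otherwise. ■

### A.5 Proof of Proposition 1

By Properties 3a and 3b, $\mathcal{SP}$ consists of one descending pairing for each layer (that of $(X_0,E_0)$ being empty). Property 1 gives (a).

A pair in the pairing of $(V,W)$ crosses $(V,W)$, because $s<s'$ and $s'$ leads its $V$-group. By (4), and since the sets $\mathcal K_i$ are disjoint, no pair crosses two layers of one stage. The number of stage-$t$ pairs in $\mathcal{SP}$ is therefore

$$\big[S-n(X_t)\big]+\big[n(X_t)-n(E_t)\big]+\sum_{i\in\mathcal I_C^t}\big[n(E_t)-n(E_t\cup\mathcal K_i)\big]. \tag{6}$$

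This equals (5), since $n(E_t\cup\mathcal K_i)=n(E_t)/N_i$.

For (b), apply Property 2 to $(\emptyset,E_t)$ and to each $(E_t,E_t\cup\mathcal K_i)$. No pair is counted twice, and the bounds add up to (6).

For (c), the first-period bound is (b) with $t=0$. For $t\ge1$, apply Property 2 to $(X_t,E_t)$ and to each $(E_t,E_t\cup\mathcal K_i)$. The pairs counted are distinct and endogenous. The bounds add up to (6) without its first bracket, which is the number of stage-$t$ pairs in $\mathcal{SP}_N$.

For (d), the pairs of $\mathcal{SP}_X$ link each $X_t$-group in a chain, so their NACs imply all exogenous NACs. There are $S-n(X_t)$ of them in stage $t\geq1$, which is the bound given by case 2 of Property 2 with $V=\emptyset$. ■
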